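\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\E}{E}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning decision trees from most product distributions:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Teng proved that every decision tree can be learned in polynomial time from random examples, provided that the examples come from a product distribution whose biases have been randomly perturbed. We give a short, self-contained proof of their theorem, for their own algorithm. The proof never asks which Fourier coefficients are large. It bounds the weight that the algorithm misses by a sum, taken along the paths of the tree, of square roots of ratios of coefficients. A one-dimensional integral then bounds the expectation of this sum.
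\end{abstract}

\section{Introduction}

A parity of $\log n$ bits is computed by a small decision tree, yet under the uniform distribution it is uncorrelated with every function of fewer bits. A learner that builds features one variable at a time therefore cannot get started. Kalai and Teng \cite{KT} discovered that a small random change in the biases of the bits removes this obstacle for every tree. The purpose of this note is to prove their theorem with much less machinery.

\subsection{Related work}

In Valiant's PAC model \cite{Valiant}, trees of size $s$ can be learned in time $n^{O(\log s)}$ \cite{EH}. With membership queries, Kushilevitz and Mansour \cite{KM} learn them in polynomial time under the uniform distribution. Kalai and Teng \cite{KT} replaced the queries by a perturbation of the distribution, following the smoothed analysis of Spielman and Teng \cite{ST}.

Kalai, Samorodnitsky and Teng \cite{KST} extended the result to DNF formulas and to agnostic learning of trees. Feldman \cite{Feldman} simplified the step that turns Fourier coefficients into a hypothesis for a DNF, while relying on \cite{KST} to find the coefficients. The anti-concentration lemma for multilinear polynomials behind \cite{KT,KST} is also used in later work on smoothed learning of juntas \cite{BDM,CK}. We know of no earlier proof of the theorem below that is simpler than the argument of \cite{KT,KST}.

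Several of our ingredients are borrowed. From \cite{KT} come the algorithm, the idea of comparing the coefficient of a set with those of its subsets, the observation that the unnormalized coefficient of a set does not depend on the biases inside that set, and the use of a moment of order $-1/2$, which is applied there to a monomial. Bounding a fractional moment by averaging over a single random parameter is familiar from the work of Aizenman and Molchanov on localization \cite{AM}. The concentration of a tree's spectrum on subsets of its short paths is standard \cite{KM,OD}. What is new here is the analysis that combines them.

\subsection{Main result}

For $\mu\in[0,1]^n$, let $\cP_\mu$ be the distribution on $\{0,1\}^n$ whose bits are independent with means $\mu_i$. Algorithm $L$, recalled in Section~\ref{sec:alg}, is that of \cite{KT}, with the same threshold and the same number of rounds. As there, its input consists of the examples and $\mu$. A remark at the end of that section shows how to do without $\mu$.

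\begin{theorem}[Kalai and Teng]\label{th:main}
For each $c\in(0,1/4)$ there is a polynomial $q$ with the following property. Let $n,s\ge1$ and $\eps,\delta>0$, let $f:\{0,1\}^n\to\{-1,1\}$ have a decision tree of size $s$, and let $\bar\mu\in[2c,1-2c]^n$. Draw $\Delta$ uniformly from $[-c,c]^n$, put $\mu=\bar\mu+\Delta$, and run $L$ on $m\ge q(ns/(\delta\eps))$ independent examples from $\cP_\mu$ labeled by $f$. With probability at least $1-\delta$ over $\Delta$ and the examples, the output $h$ satisfies
\[
\Pr_{x\sim\cP_\mu}[h(x)\ne f(x)]\le\eps .
\]
The running time is $\mathrm{poly}(n,m)$, and $h$ is a polynomial threshold function.
\end{theorem}

\subsection{The approach}

The algorithm grows sets one element at a time and keeps a set if its estimated Fourier coefficient has magnitude at least $t$. It can miss a small set $U$ only if some $T\subseteq U$ has $|\hat f(T)|\le 2t$. In that case, since $|\hat f(U)|\le1$, the weight lost is
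\[
\hat f(U)^2\le|\hat f(U)|^{1/2}\le\sqrt{2t}\,\bigl|\hat f(U)/\hat f(T)\bigr|^{1/2}.
\]
Up to normalization, adding an element $i$ to $T$ divides $\hat f(T)$ by a linear factor $\mu_i-r$. So the expectation of the right side can be bounded one variable at a time. We sum this bound over the subsets of the short paths of the tree. These sets are fixed before $\Delta$ is drawn, so linearity of expectation applies.

The original proof works instead with the family of large coefficients, which depends on $\Delta$. For this it needs a continuous Schwartz--Zippel lemma, a version conditioned on a coefficient being large, a union bound weighted by the probability of being large, and a case analysis showing that the small coefficients of a tree carry little weight \cite[Lemmas 3, 2, 4 and 5]{KT}. We need none of these four statements. We also avoid its four auxiliary families of features, and the induction that tracks which sets the algorithm might examine, because a union bound over all $2^n$ sets costs only a polynomial number of examples.

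\section{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:key} bounds the ratio of two coefficients. Section~\ref{sec:alg} recalls the algorithm and proves Theorem~\ref{th:main}, and Section~\ref{sec:conc} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$. The perturbed vector $\mu$ always lies in $[c,1-c]^n$. For $i\in N$ and $S\subseteq N$, put
\[
\sigma_i=\sqrt{\mu_i(1-\mu_i)},\qquad
z_S(x)=\prod_{i\in S}\frac{x_i-\mu_i}{\sigma_i},\qquad
\hat f(S)=\E_{x\sim\cP_\mu}[f(x)z_S(x)] .
\]
All three depend on $\mu$. The functions $z_S$ form an orthonormal basis under $\cP_\mu$. Thus $f=\sum_S\hat f(S)z_S$, and Parseval's identity gives $\sum_S\hat f(S)^2=1$ when $f$ takes values $\pm1$.

Identify $f$ with the multilinear polynomial that agrees with it on $\{0,1\}^n$. Let $\partial_Sf$ be the result of differentiating once in each variable of $S$. This is a multilinear polynomial in the variables outside $S$. Taylor's formula $f(x)=\sum_S\partial_Sf(\mu)\prod_{i\in S}(x_i-\mu_i)$ shows that
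\begin{equation}\label{eq:taylor}
\hat f(S)=\partial_Sf(\mu)\prod_{i\in S}\sigma_i .
\end{equation}

We also use Hoeffding's inequality \cite{Hoeffding}: the average of $m$ independent random variables with values in $[-M,M]$ differs from its expectation by more than $\tau$ with probability at most $2\exp(-m\tau^2/(2M^2))$.

\subsection{Decision trees}

A decision tree reads one bit at each internal node, branches on its value, and outputs the label $\pm1$ of the leaf it reaches. Its size is its number of leaves. We may assume that no path reads a bit twice. A leaf of depth $k$ is then reached with probability at most $(1-c)^k$ under $\cP_\mu$.

\section{Fourier ratios for random product distributions}\label{sec:key}

For $T\subseteq U\subseteq N$, define
\[
\rho(T,U)=\bigl|\hat f(U)/\hat f(T)\bigr|^{1/2},
\]
where $0/0=0$ and $|a/0|=\infty$ for $a\neq0$. The next lemma is our only use of the perturbation.

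\begin{lemma}\label{lem:ratio}
Let $\mu=\bar\mu+\Delta$ be as in Theorem~\ref{th:main}. For every $f:\{0,1\}^n\to\mathbb R$ and all $T\subseteq U\subseteq N$,
\[
\E_\Delta[\rho(T,U)]\le(2/\sqrt c)^{|U\setminus T|}.
\]
\end{lemma}

The proof rests on one integral. Each $\mu_i$ is uniform on an interval of length $2c$, and $|u|^{-1/2}$ decreases with $|u|$. Hence, for every real $r$,
\begin{equation}\label{eq:int}
\E_{\mu_i}|\mu_i-r|^{-1/2}\le\frac1{2c}\int_{-c}^{c}|u|^{-1/2}\,du=\frac2{\sqrt c}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Write $a_S=\partial_Sf(\mu)$. If $\partial_Uf$ is the zero polynomial, then $\rho(T,U)=0$. Otherwise $\partial_Sf$ is a nonzero polynomial for every $S\subseteq U$, so almost surely all these $a_S$ are nonzero. By \eqref{eq:taylor} and $\sigma_i\le1$, we have $\rho(T,U)\le|a_U/a_T|^{1/2}$.

Take $i\in U\setminus T$. As a function of $\mu_i$, the quantity $a_T$ is affine with slope $a_{T\cup\{i\}}$. So $a_T=a_{T\cup\{i\}}(\mu_i-r)$, where none of $r$, $a_{T\cup\{i\}}$ and $a_U$ depends on $\mu_i$. Integrating over $\mu_i$ first and using \eqref{eq:int},
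\[
\E\bigl|a_U/a_T\bigr|^{1/2}\le\frac2{\sqrt c}\,\E\bigl|a_U/a_{T\cup\{i\}}\bigr|^{1/2}.
\]
After $|U\setminus T|$ such steps, the ratio on the right is $1$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Kalai and Teng state their algorithm for inputs in $\{-1,1\}^n$. Below it is translated by the map $x_i\mapsto2x_i-1$, which leaves every $z_S$ unchanged. The logarithm may be natural or binary. We set $\sgn(0)=1$ and regard FAIL as the constant hypothesis $1$.

\begin{center}
\fbox{\parbox{5.7in}{
Algorithm $L$.

\smallskip
Input: examples $(x^1,y^1),\dots,(x^m,y^m)$ and the vector $\mu$.
\begin{enumerate}
\item Put $t=m^{-1/3}$, $v=2\min_i\min(\mu_i,1-\mu_i)$ and $D=\lfloor\frac{v}{12}\log m\rfloor$.

Write $\tilde f(S)=\frac1m\sum_{j=1}^m y^jz_S(x^j)$, to be computed when needed.
\item Start with $\cS=\{\emptyset\}$ and repeat $D$ times:
\begin{enumerate}
\item Replace $\cS$ by $\cS\cup\{S\cup\{i\} : S\in\cS,\ i\in N,\ |\tilde f(S\cup\{i\})|\ge t\}$.
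\item If $|\cS|>m$, stop with FAIL.
\end{enumerate}
\item Return $h=\sgn(p)$, where $p=\sum_{S\in\cS}\tilde f(S)z_S$.
\end{enumerate}
}}
\end{center}

There are at most $\log m$ rounds, and each computes at most $nm$ estimates. So $L$ always takes time $\mathrm{poly}(n,m)$ and returns a polynomial threshold function. To bound its error we need one standard fact about trees, whose short proof follows that of the theorem.

\begin{lemma}\label{lem:tree}
Fix a tree of size $s$ computing $f$ and an integer $d\ge0$. Let $\cF$ consist of the sets $U$ such that the path to some leaf of depth at most $d$ reads every bit of $U$. There are at most $s3^d$ pairs $(T,U)$ with $T\subseteq U\in\cF$, and for every $\mu\in[c,1-c]^n$,
\[
\sum_{U\notin\cF}\hat f(U)^2\le s(1-c)^d .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $\eps,\delta<1$. Let $d=\lceil c^{-1}\ln(3s/\eps)\rceil$, so that $s(1-c)^d\le\eps/3$, and take $\cF$ from Lemma~\ref{lem:tree}. Since $e^{d/c}\le e^{1/c}(3s/\eps)^{1/c^2}$, we can choose $q$, depending only on $c$, so that
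\begin{equation}\label{eq:m}
m^{1/6}\ge\frac{100\,ns\,e^{d/c}}{\eps^2\delta}.
\end{equation}
As $v\ge2c$, this implies $D\ge d$.

\medskip\noindent\emph{The perturbation.}
Let $R=\sum_{U\in\cF}\sum_{T\subseteq U}\rho(T,U)$. The family $\cF$ does not depend on $\Delta$, so Lemma~\ref{lem:ratio} gives $\E[R]\le s(6/\sqrt c)^d\le se^{d/c}$, where the last step uses $c<1/4$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:R}
R\le 2se^{d/c}/\delta .
\end{equation}

\noindent\emph{The sample.}
Fix $\mu$. Each factor of $z_S$ has magnitude at most $\sqrt{2/v}\le2^{1/v}$, so $|z_S|\le m^{1/12}$ whenever $|S|\le D$. By Hoeffding's inequality and a union bound over at most $2^n$ sets,
\begin{equation}\label{eq:est}
|\tilde f(S)-\hat f(S)|\le\eps t/4\qquad\text{for all $S$ with }|S|\le D,
\end{equation}
except with probability $2^{n+1}\exp(-\eps^2m^{1/6}/32)\le2^{n+1}e^{-3n/\delta}\le\delta/2$.

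\medskip\noindent\emph{The error.}
Assume \eqref{eq:R} and \eqref{eq:est}. Every nonempty set that enters $\cS$ has $|\hat f(S)|\ge3t/4$. By Parseval's identity, $|\cS|\le1+16/(9t^2)\le3/t^2\le m$ throughout, so $L$ does not fail.

Consider a set $U\in\cF$ that is missing from the final family $\cS$. Some $T\subseteq U$ has $|\tilde f(T)|<t$, since otherwise $U$ would be built in $|U|\le d\le D$ rounds. Then $|\hat f(T)|\le2t$, and $\rho(T,U)$ is finite by \eqref{eq:R}, so
\[
\hat f(U)^2\le|\hat f(U)|^{1/2}=|\hat f(T)|^{1/2}\rho(T,U)\le\sqrt{2t}\,\rho(T,U).
\]
Finally, $|p(x)-f(x)|\ge1$ wherever $h(x)\ne f(x)$. Therefore
\begin{align*}
\Pr_{x\sim\cP_\mu}[h(x)\ne f(x)]\le\E_{x\sim\cP_\mu}[(p(x)-f(x))^2]
&\le\sum_{S\in\cS}\bigl(\tilde f(S)-\hat f(S)\bigr)^2+\sum_{U\notin\cF}\hat f(U)^2+\sum_{U\in\cF\setminus\cS}\hat f(U)^2\\
&\le\frac{3\eps^2}{16}+s(1-c)^d+\sqrt{2t}\,R .
\end{align*}
Each of the three terms is at most $\eps/3$, the last by \eqref{eq:m}, \eqref{eq:R} and $\sqrt t=m^{-1/6}$.
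\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
A set of at most $d$ bits contains at most $3^d$ pairs $T\subseteq U$, which gives the count. Let $g$ be computed by the same tree with every leaf deeper than $d$ relabeled $0$. Then $g$ is a signed sum of indicators of leaves of depth at most $d$. Each indicator depends only on the bits along its path, so $\hat g(U)=0$ for $U\notin\cF$. Hence $\sum_{U\notin\cF}\hat f(U)^2\le\E_{\cP_\mu}[(f-g)^2]$. This is the probability of reaching a leaf deeper than $d$, which is at most $s(1-c)^d$.
\end{proof}

\paragraph{Remark (unknown biases).}
The proof of Theorem~\ref{th:main} is complete. Kalai and Teng also note that $\mu$ can be estimated rather than given, and this can be deduced from the theorem itself. Let $\tilde\mu$ be the mean of $m^6$ further examples, and let $\xi$ be uniform in $[-m^{-2},m^{-2}]^n$. Run $L$ on the original $m$ examples with $\nu=\tilde\mu+\xi$ in place of $\mu$, returning FAIL if $\nu\notin(0,1)^n$.

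Translating the uniform distribution on a cube of side $w$ by a vector $b$ changes it by at most $\|b\|_1/w$ in total variation. Since $\E\|\tilde\mu-\mu\|_1\le n/m^3$, the law of $\nu$ is within $n/m$ of that of $\mu+\xi$, which is within $n/(cm^2)$ of that of $\mu$. Also, $\cP_\nu$ is within $\|\nu-\mu\|_1$ of $\cP_\mu$, and $\E\|\nu-\mu\|_1\le2n/m^2$. So redrawing the $m$ examples from $\cP_\nu$ would change the law of the input by at most $2n/m$. By Theorem~\ref{th:main} and Markov's inequality, with probability at least $1-\delta-O(n/(cm))$ the output has error at most $\eps$ under $\cP_\nu$ and $\|\nu-\mu\|_1\le1/m$. Its error under $\cP_\mu$ is then at most $\eps+1/m$. Halving $\eps$ and $\delta$ and enlarging $q$ absorbs both losses.

\section{Conclusions}\label{sec:conc}

The sum $R$ acts as a condition number for the pair $(f,\mu)$. The greedy algorithm succeeds when $R$ is polynomially bounded, and the perturbation makes its expectation polynomial. Little about the model was needed. The biases may be any independent random variables in $[c,1-c]$ with densities at most $1/(2c)$, since \eqref{eq:int} still holds. The leaves of the tree may be replaced by any partition of the cube into $s$ subcubes on which $f$ is constant.

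Part of the saving comes from using the tree from the outset. Kalai and Teng prove along the way that the large low-degree coefficients of an arbitrary bounded function can be found. That statement matters for the extensions in \cite{KST,Feldman}, but Theorem~\ref{th:main} does not require it.

\end{document}
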